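\documentclass[12pt]{amsart}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{fullpage}

\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\newtheorem{ex}[thm]{Example}
\newtheorem{prob}[thm]{Problem}
\newtheorem{remark}[thm]{Remark}
\newcommand{\RR}{\mathbb{R}}

\title{A Short Proof of the Reconstruction Theorem for Convex Neural Codes on the Line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\setlength{\parskip}{5pt}

\begin{abstract}
A \emph{convex neural code} records the regions cut out by a family of convex sets. Rosen and Zhang proved that if a code is realizable by open intervals on the line, then a realization can be built from any consecutive-ones ordering of its codewords. We prove this with one double inclusion of sets, and show that the resulting algorithm runs in time linear in the input size. The same argument shows that a code which has a consecutive-ones ordering and is open convex in some dimension is open convex in dimension $1$.
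\end{abstract}

\maketitle

\section{Introduction}

\subsection{Motivation}

A \emph{place cell} is a neuron that is active while an animal is in a certain, approximately convex, part of its surroundings. Listing the groups of cells that are active together gives a \emph{neural code}, and one would like to recover the regions from this list alone. The mathematical study of this question goes back to \cite{CIVY}; see \cite{GI,CGJ,FM,JLY} for some later developments. For an animal on a straight track, Rosen and Zhang \cite{RZ} answered it using consecutive-ones matrices. Our purpose is to give a much shorter proof of their theorem.

\begin{ex}
Take $U_1=(0,5)$, $U_2=(1,2)$ and $U_3=(3,4)$, and abbreviate $\{1,2\}$ to $12$. Moving along the line, we see the codewords $\emptyset,1,12,1,13,1,\emptyset$. The code $\{\emptyset,1,12,13\}$ forgets both their order and their repetitions. A reconstruction has to supply both.
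\end{ex}

\subsection{Mathematical Setup}

A \emph{code} on $k$ neurons is a nonempty set $L$ of subsets of $\{1,\dots,k\}$, called \emph{codewords} or \emph{words}. We put $n=|L|$ and $s=\sum_{x\in L}|x|$. Sets $U_1,\dots,U_k\subseteq\RR^d$ assign to each point $p$ the word
\[
c(p)=\{i : p\in U_i\},
\]
and they \emph{realize} the code $c(\RR^d)$. Intervals are allowed to be empty or unbounded.

In the terminology of \cite{RZ}, a code is \emph{sensor-dense realizable} on the line if it equals $c(\RR)$ for some open intervals. It is \emph{sensor-sparse realizable} if it equals $c(S)$ for some open intervals and some finite set $S\subset\RR$.

\begin{prob}[Reconstruction]
Decide whether a given code is sensor-dense realizable on the line, and find the intervals if it is.
\end{prob}

Section~\ref{sec:co} translates the problem into one about sequences of words, and Section~\ref{sec:recon} solves it. Section~\ref{sec:concl} draws a consequence for higher dimensions. We do not treat the circular, multiset or enumerative questions of \cite{RZ}.

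\subsection{Main Results}

A sequence of words $w_1,\dots,w_m$ has the \emph{consecutive-ones property} (is \emph{CO}) if
\begin{equation}\label{eq:co}
w_a\cap w_b\subseteq w_t\qquad\text{whenever } a\le t\le b.
\end{equation}
It is \emph{harmonious CO} (\emph{HCO}) if, in addition, any two adjacent terms are comparable under inclusion. A \emph{multiordering} of $L$ is a sequence whose set of terms is $L$, and an \emph{ordering} is a multiordering without repetitions.

The following two statements make up the sensor-dense reconstruction theorem \cite[Theorem~1.7, Proposition~3.8 and Theorem~3.11]{RZ}.

\begin{thm}[Extension]\label{thm:ext}
Let $x_1,\dots,x_n$ be any CO ordering of a code $L$. The following are equivalent.
\begin{enumerate}
\item[(a)] $L$ is sensor-dense realizable on the line.
\item[(b)] $L$ has an HCO multiordering.
\item[(c)] $x_j\cap x_{j+1}\in L$ for $1\le j<n$.
\item[(d)] The given ordering extends, by inserting words, to an HCO multiordering of $L$.
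\end{enumerate}
If $L$ has no CO ordering, then both (a) and (b) fail.
\end{thm}

\begin{thm}[Reconstruction]\label{thm:alg}
There is an algorithm that decides whether a code is sensor-dense realizable on the line and, if so, returns an HCO multiordering and open intervals realizing the code. It consists of one run of the PQ-tree algorithm, taking time $O(n+k+s)$, followed by $O(n+k)$ further steps.
\end{thm}

Here words are input as lists of neurons, and time is measured on a unit-cost random access machine. In \cite{RZ} the PQ-tree step, and hence the total, is quoted as $O(n+k)$. That figure omits the cost $s$ of reading the input, which cannot be avoided (Remark~\ref{rem:time}).

The difficult implication is (b)$\Rightarrow$(c). The original proof, which is the only earlier one we know, divides the neurons into four classes. It introduces a family of connectivity graphs and a betweenness relation on words, and then locates the required word through two successive claims. Lemma~\ref{lem:cut} replaces all of this. We cut the ordering between $x_j$ and $x_{j+1}$, and look at a step where the harmonious sequence crosses the cut.

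The notion of harmoniousness, the translation in Section~\ref{sec:co}, and the plan of inserting intersections into a PQ-tree ordering are due to Rosen and Zhang. Our lemma also has relatives elsewhere. Its second inclusion is the familiar separation property of an edge in a clique tree \cite{BP}. Its geometric content, that a convex set cannot be split into two disjoint nonempty open pieces, is the simplest of the \emph{local obstructions} of \cite{GI}; see also \cite[Theorem~1.7(i)]{CGJ}. We rely on none of these results. Theorem~\ref{thm:ext} is proved from the definitions, and the only result imported for Theorem~\ref{thm:alg} is the PQ-tree algorithm named in its statement.

\section{The Consecutive-Ones Property}\label{sec:co}

Condition \eqref{eq:co} says that the positions at which a neuron occurs are consecutive. If there are any such positions, we call their set the \emph{block} of the neuron. Thus a CO sequence is the list of columns of a $0$-$1$ matrix in which the ones of each row are contiguous. Every subsequence of a CO sequence is CO.

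The next statement is the linear case of \cite[Proposition~2.1]{RZ}. We prove it for completeness.

\begin{prop}\label{prop:dict}
On the line, a code is sensor-sparse realizable if and only if it has a CO ordering. It is sensor-dense realizable if and only if it has an HCO multiordering.
\end{prop}

\begin{proof}
Suppose we are given open intervals. By convexity, the words read at an increasing sequence of points satisfy \eqref{eq:co}. In the sparse case, read at one point for each word. In the dense case, the finite endpoints divide $\RR$ into an alternating sequence of open pieces and single points, with $c$ constant on each. Read one word from each. Since the $U_i$ are open, the word at an endpoint is contained in the words of the two pieces next to it. The sequence is therefore an HCO multiordering.

Conversely, let $w_1,\dots,w_m$ be CO. To a neuron with block $\{a,\dots,b\}$ assign the interval
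\begin{equation}\label{eq:int}
\bigl(a-\tfrac12,\ b+\tfrac12\bigr),\quad\text{extended to $-\infty$ if $a=1$ and to $+\infty$ if $b=m$.}
\end{equation}
To a neuron that never occurs assign $\emptyset$. Then $c(t)=w_t$ for $t=1,\dots,m$, which settles the sparse case. For $1\le t<m$, the midpoint $t+\frac12$ has the word $w_t\cap w_{t+1}$, and this is $w_t$ or $w_{t+1}$ when the sequence is HCO. Every other point has the same word as the nearest of $1,\dots,m$. This settles the dense case.
\end{proof}

\section{The Reconstruction Problem}\label{sec:recon}

\subsection{Sensor-Sparse Regime}

Sparse reconstruction amounts to finding a CO ordering, and this is what the PQ-tree algorithm does.

\begin{thm}[Booth--Lueker \cite{BL}]\label{thm:bl}
Let a $k\times n$ binary matrix be given by the positions of its $s$ ones. In time $O(n+k+s)$ one can either find a permutation of the columns that makes the ones of every row contiguous, or determine that there is none.
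\end{thm}

One more pass over the input finds the two ends of every block, and we count it as part of the PQ-tree run.

\subsection{Sensor-Dense Regime}

Here is the main step.

\begin{lem}\label{lem:cut}
Let $x_1,\dots,x_n$ be a CO ordering of $L$, and let $1\le j<n$. If $x_j$ and $x_{j+1}$ both occur in an HCO sequence $A$ of words from $L$, then $x_j\cap x_{j+1}\in L$.
\end{lem}

\begin{proof}
Walk along $A$ from an occurrence of $x_j$ to an occurrence of $x_{j+1}$. Some step leads from a word $u\in\{x_1,\dots,x_j\}$ to a word $v\in\{x_{j+1},\dots,x_n\}$. By \eqref{eq:co},
\[
x_j\cap x_{j+1}\ \subseteq\ u\cap v\ \subseteq\ x_j\cap x_{j+1}.
\]
The first inclusion holds because $u,v$ lie weakly between $x_j,x_{j+1}$ in $A$, and the second because $x_j,x_{j+1}$ lie weakly between $u,v$ in the ordering. Being adjacent in $A$, the words $u$ and $v$ are comparable. So $u\cap v$ is one of them, and belongs to $L$.
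\end{proof}

\begin{defn}
The \emph{padding} of a CO ordering $x_1,\dots,x_n$ is the sequence
\[
x_1,\ \ x_1\cap x_2,\ \ x_2,\ \ x_2\cap x_3,\ \ \dots,\ \ x_{n-1}\cap x_n,\ \ x_n.
\]
\end{defn}

The padding is always HCO. Adjacent terms are visibly comparable, and a block $\{a,\dots,b\}$ of the ordering becomes the block $\{2a-1,\dots,2b-1\}$.

\begin{proof}[Proof of Theorem~\ref{thm:ext}]
Proposition~\ref{prop:dict} gives (a)$\Leftrightarrow$(b), and Lemma~\ref{lem:cut} gives (b)$\Rightarrow$(c). If (c) holds, the padding is a multiordering of $L$, which proves (d). The implication (d)$\Rightarrow$(b) is immediate. For the last assertion, deleting repetitions from an HCO multiordering leaves a CO ordering.
\end{proof}

It remains to test (c) quickly.

\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Apply Theorem~\ref{thm:bl}, and reject if there is no CO ordering. Otherwise let $w_1,\dots,w_{2n-1}$ be the padding of the ordering found, stored as the ends of its blocks. If every $w_t$ lies in $L$, return the padding and its intervals \eqref{eq:int}. If not, reject. This is correct by Theorem~\ref{thm:ext} and the proof of Proposition~\ref{prop:dict}.

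To test membership, give position $t$ the label $(\lambda_t,|w_t|)$. Here $\lambda_t$ is the latest start of a block containing $t$, or $0$ if $w_t=\emptyset$. Equal words have equal labels. Conversely, suppose that $t<t'$ have equal labels. Every block containing $t'$ starts no later than $\lambda_{t'}=\lambda_t\le t$, so it contains $t$. Hence $w_{t'}\subseteq w_t$, and the two words are equal because their sizes are.

To compute the labels, bucket the blocks by their ends and sweep from left to right, keeping $|w_t|$ in a counter. At position $t$, push the blocks that start at $t$ onto a stack, and then pop for as long as the top block ends before $t$. The top block now starts at $\lambda_t$, or else the stack is empty and $\lambda_t=0$. Each block is pushed once, so the sweep takes $O(n+k)$ steps. A two-pass bucket sort groups equal labels within the same bound. The words of $L$ are those in the odd positions, so we check that every group contains an odd position. This also names the input word equal to each $w_t$.
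\end{proof}

\begin{remark}\label{rem:time}
The term $s$ is necessary. Consider the realizable code with words $\{2,4,\dots,2j\}$ for $1\le j\le n$, where $k=2n$ and $s=n(n+1)/2$. Lowering any one listed neuron by $1$ gives a different code. Since the output determines the code, a correct algorithm must read all $s$ entries.
\end{remark}

\subsection{An Example}\label{sec:ex}

The code $L=\{1,12,13,4,\emptyset\}$ is CO in the order written. Its padding is
\[
1,\ \mathbf{1},\ 12,\ \mathbf{1},\ 13,\ \boldsymbol{\emptyset},\ 4,\ \boldsymbol{\emptyset},\ \emptyset,
\]
with the inserted words in bold. They all belong to $L$, and \eqref{eq:int} gives the realization
\[
U_1=(-\infty,\,5.5),\qquad U_2=(2.5,\,3.5),\qquad U_3=(4.5,\,5.5),\qquad U_4=(6.5,\,7.5).
\]
If we remove the word $1$, the ordering $12,13,4,\emptyset$ is still CO, but $12\cap13$ is no longer a codeword. The smaller code is sensor-sparse realizable and not sensor-dense realizable. No other ordering has to be examined.

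\section{Conclusion}\label{sec:concl}

On the line, the sensor-dense regime differs from the sensor-sparse one by a single condition: neighbors in a CO ordering must intersect in a codeword. The necessity of this condition follows by applying \eqref{eq:co} once in each of two sequences.

\subsection{Higher Dimensions}

Lemma~\ref{lem:cut} does not require $A$ to contain every word of $L$. We may therefore read $A$ along a line inside a realization of any dimension. Sequences obtained in this way are \emph{feasible walks} in the sense of Jeffs, Lienkaemper and Youngs \cite[Lemma~2.6]{JLY}.

\begin{cor}\label{cor:high}
If a code $L$ has a CO ordering and is realized by open convex sets in some $\RR^d$, then it is realized by open intervals in $\RR$.
\end{cor}

\begin{proof}
Let $x_j,x_{j+1}$ be neighbors in the ordering, and choose a line through points having these two words. The convex sets meet the line in open intervals, whose code is a subset of $L$ containing $x_j$ and $x_{j+1}$. This subset has an HCO multiordering by Proposition~\ref{prop:dict}, so $x_j\cap x_{j+1}\in L$ by Lemma~\ref{lem:cut}. Now apply Theorem~\ref{thm:ext}.
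\end{proof}

Franke and Muthiah \cite[Conjecture~2]{FM} conjectured that if the least dimension in which a code has an open convex realization is $2$, then the least dimension for arbitrary convex sets is also $2$. Gupta and Suhith \cite{GS} verified this for special classes of codes. Corollary~\ref{cor:high} proves it in general. Indeed, a realization by arbitrary intervals gives a CO ordering, by reading one point for each word, and hence gives a realization by open intervals.

The conventions of \cite{FM} allow the ambient space to be a subset of $\RR^d$, which affects only whether $\emptyset$ is a codeword. To accommodate this, apply the corollary to $L\cup\{\emptyset\}$, placing $\emptyset$ last in the ordering and intersecting the open convex sets with a large open ball. If $\emptyset\notin L$, take the union of the resulting intervals as the ambient space.

\subsection{Open Problems}

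Our argument leaves two questions unanswered.
\begin{itemize}
\item Can sensor-dense realizability on the circle be decided in linear time, as asked in \cite{RZ}? One cut does not separate a circle, and the circular analogue of Theorem~\ref{thm:ext} is false \cite[Example~3.12]{RZ}.
\item Does Corollary~\ref{cor:high} have a planar counterpart? That is, under what conditions does an open convex code that is realized by arbitrary convex sets in $\RR^2$ have an open convex realization in $\RR^2$?
\end{itemize}

\end{document}
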